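# The Rank Bound for Graph Realization Is Asymptotically Exact on Quasirandom Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If edge lengths on a graph with $m$ edges can be realized in some euclidean space, they can be realized in dimension less than $\sqrt{2m}$. This theorem of Barvinok is an instance of the rank bound for extreme points of semidefinite programs. We prove that

- Every sufficiently quasirandom graph, whatever its density, carries realizable lengths that need dimension at least $(1-\varepsilon)\sqrt{2m}$.
- In particular, the bound is asymptotically exact for the random graph $G(n,q)$ when $nq\to\infty$, and for regular graphs whose nontrivial eigenvalues have absolute value $o(\text{degree})$.
- On these graphs Colin de Verdière's parameter $\nu$ is also $(1+o(1))\sqrt{2m}$.
- The maximum of $\nu(G)+\nu(\overline G)$ over graphs of order $n$ is $(\sqrt2+o(1))n$.

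## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. Squared edge lengths $b\in\mathbb R^E$ give rise to the pair of programs

$$
(P)\ \ \begin{array}{rl} Min & 0\\ s.t. & X\succeq0\\ & \langle L_{vw},X\rangle=b_{vw}\ \ (vw\in E)\end{array}
\qquad
\begin{array}{rl} Max & \langle b,y\rangle\\ s.t. & Z\succeq 0\\ & \sum y_{vw}L_{vw}+Z=0\end{array}\ \ (D)
$$

where $L_{vw}=(e_v-e_w)(e_v-e_w)^T$. The feasible points of (P) are the Gram matrices of the point configurations with these lengths. Let $\mathrm{ed}(G)$ be the least $r$ such that (P) has a solution of rank at most $r$ whenever it is feasible.

In [19, Theorem 4.8] Pataki derives Barvinok's inequality [3]

$$\binom{\mathrm{ed}(G)+1}{2}\le m \tag{1.1}$$

from the facial structure of cone programs. The derivation counts the constraints and ignores how they are arranged. It is tight for complete graphs, but one might expect a better bound for a graph that is far from containing a large clique.

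For the random graph $G(n,\frac12)$, inequality (1.1) gives about $n/\sqrt2$. Clique minors give a lower bound of order only $n/\sqrt{\log n}$, and connectivity gives about $n/2$. We show that (1.1) is the right answer, and that the only property needed is an even distribution of the edges.

Write $p=2m/n^2$, and let $e(S,T)$ be the number of adjacent pairs $(v,w)\in S\times T$. Call $G$ *$\delta$-uniform* if

$$\big|\,e(S,T)-p|S||T|\,\big|\le\delta pn^2\qquad\text{for all } S,T\subseteq V .$$

Our main result, Theorem 3.7, says that for every $\varepsilon>0$ there is a $\delta>0$ such that every $\delta$-uniform graph satisfies

$$(1-\varepsilon)\sqrt{2m}\ \le\ \mathrm{ed}(G)\ <\ \sqrt{2m}.$$

The number $\delta$ depends on neither the order nor the density of $G$.

The proof constructs a nondegenerate dual matrix with a large kernel. We find many small cliques, in $G$ or in a minor of $G$, and confine the vectors of each clique to $d$ dimensions. The relative position of two cliques is then described by $d^2$ numbers, and it turns out that slightly more than $d^2$ edges determine them. Thus almost no edge is wasted.

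Section 2 contains the tools. Subsection 3.1 builds the dual matrix from a system of cliques, and subsection 3.2 determines how many random edges two cliques need. Subsections 3.3 and 3.4 find the cliques in dense and in sparse graphs, and subsection 3.5 concludes the proof. Section 4 gives applications, and section 5 discusses earlier work and the origin of the methods.

## 2 Preliminaries

**Matrices.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, $J$ is the matrix of all ones, and $\|\cdot\|$ is the euclidean or operator norm. By $\mathcal P_G\subseteq\mathcal S^n$ we denote the space of matrices whose off-diagonal entries vanish outside $E$.

**Nondegenerate dual matrices.** A *certificate* for $G$ is a positive semidefinite $Z\in\mathcal P_G$, with $Z_{vw}\neq0$ for all $vw\in E$, such that

$$Y\in\mathcal P_G^\perp,\quad ZY=0\quad\Longrightarrow\quad Y=0. \tag{2.1}$$

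Condition (2.1) is known as the Strong Arnold Property. It is dual nondegeneracy, in the sense of [19, Definition 3.4], for the program that prescribes the diagonal and edge entries of $X\succeq0$. The largest corank of a certificate is Colin de Verdière's parameter $\nu(G)$.

**Proposition 2.1** ([6]) *If $H$ is a minor of $G$, then $\nu(H)\le\nu(G)$.* □

**Proposition 2.2** $\ \nu(G)-1\le \mathrm{ed}(G)<\sqrt{2m}$.

The second inequality follows from (1.1). The first is also known, and Appendix A includes a proof.

**Uniform graphs.** Let $D=pn$ be the average degree. If $G$ is $\delta$-uniform with adjacency matrix $A_G$, then by bilinearity

$$\Big|\sum_{x,y}(A_G(x,y)-p)f(x)g(y)\Big|\le\delta n^2\qquad\text{for all } f,g:V\to[0,1]. \tag{2.2}$$

Taking $S=T=\{v\}$ in the definition shows that $n\ge\delta^{-1/2}$. The next lemma is proved in Appendix B.

**Lemma 2.3** *For $0<\varepsilon\le1/20$ there is $C=C(\varepsilon)$ with the following property. Let $\delta$ be small enough in terms of $\varepsilon$, let $\eta=8\sqrt\delta$, and let $G$ be $\delta$-uniform.*

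*(1) There is $V'\subseteq V$, with $|V'|\ge(1-\eta)n$, such that the adjacency matrix $A$ of $G[V']$ has row sums at most $2D$, and $R=A-pJ$ satisfies $\|R\|\le\eta D$.*

*(2) Every $U\subseteq V'$ with $|U|\ge\varepsilon n$ contains a set $U^\circ$, called its core, such that*

- *$|U^\circ|\ge\varepsilon n/2$, and any two vertices of $G[U^\circ]$ are joined in it by a path with at most $\log_2(1/p)+C$ vertices.*
- *The stationary distribution $\pi$ of the simple random walk on $G[U^\circ]$ satisfies $\pi\le C/n$.*
- *The stationary walk $(x_s)$ satisfies, for $\tau\ge1$,*
$$\Pr(x_s=x,\ x_{s+\tau}=y)=\pi(x)\pi(y)+\sqrt{\pi(x)\pi(y)}\ \Gamma^\tau(x,y). \tag{2.3}$$
*Here $\Gamma$ is symmetric, $\|\Gamma\|\le\theta:=4\eta/\varepsilon\le1/2$, and the rows of $\Gamma$ have norm at most $C/\sqrt D$.*

*(3) $D\ge1/(2\eta)$.*

**Sharp thresholds.** Consider a nontrivial increasing event in finitely many independent bits, each equal to 1 with probability $x\in(0,1)$. Let $h(x)$ be its probability, and let $I_e(x)$ be the probability that changing bit $e$ changes whether it occurs.

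**Proposition 2.4** (Talagrand [21]) *There is an absolute constant $c>0$ such that*
$$h'(x)\ \ge\ c\,h(x)(1-h(x))\log\frac1{2\max_e I_e(x)}.\qquad\square$$

## 3 Lower bounds on the dimension: main results

### 3.1 Assembling a certificate from cliques

**Definition 3.1** *A pattern $P\subseteq[k]\times[k]$ is* $d$-spanning *if there are vectors $u_1,\dots,u_k,v_1,\dots,v_k\in\mathbb R^d$ such that the matrices $u_av_b^T$, $(a,b)\in P$, span $\mathbb R^{d\times d}$.*

If some choice of vectors works, then so does a generic choice. A pattern containing a matching of size $d^2$ is $d$-spanning: assign to the edges of the matching the $d^2$ pairs of coordinate vectors.

**Theorem 3.2 (Assembly)** *Let $1\le d<k$, and let the vertices of $H$ be partitioned into $M$ cliques of size $k$. Call a pair of cliques* bad *if the edges between them do not form a $d$-spanning pattern. If at most $\beta$ pairs are bad, then*
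$$\nu(H)\ \ge\ d\,(M-4\sqrt\beta-2).$$

**Proof** Delete the cliques that lie in more than $\sqrt\beta$ bad pairs; there are at most $2\sqrt\beta$ of them. By Proposition 2.1, it now suffices to prove $\nu(H)\ge d(M-2s-2)$ when each clique lies in at most $s$ bad pairs. Put $N=Md$ and $\Delta=d(s+1)$. We may assume $N>2\Delta$.

*Step 1: a matrix of order $N$ and small rank.* We choose vectors $w_{i\alpha}\in\mathbb R^{2\Delta}$, for $i\in[M]$ and $\alpha\in[d]$, so that

(a) $w_{i\alpha}\perp w_{j\alpha'}$ whenever $\{i,j\}$ is bad;

(b) any $\Delta$ or fewer of the vectors are linearly independent.

This can be done one vector at a time. Condition (a) confines the next vector to a subspace of dimension at least $\Delta$, and (b) excludes finitely many subspaces of dimension less than $\Delta$.

Let $Z'\in\mathcal S^N$ be their Gram matrix and $r\le2\Delta$ its rank. Let $\mathcal M$ be the manifold of positive semidefinite matrices of rank $r$ in $\mathcal S^N$. Its tangent space $\mathcal T$ at $Z'$ has orthogonal complement $\{Y: Z'Y=0\}$.

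For a set $\mathcal B$ of pairs of distinct indices, let $\mathcal L(\mathcal B)\subseteq\mathcal S^N$ consist of the matrices whose $d\times d$ block $(i,j)$ vanishes for all $\{i,j\}\in\mathcal B$. If each index lies in at most $s+1$ pairs of $\mathcal B$, then

$$\mathcal L(\mathcal B)+\mathcal T=\mathcal S^N. \tag{3.1}$$

Indeed, let $Y$ be orthogonal to both spaces. Each column of $Y$ has at most $\Delta$ nonzero entries and is a linear relation among the $w_{i\alpha}$. So $Y=0$ by (b).

*Step 2: pulling back to $H$.* Choose generic $k\times d$ matrices $U_1,\dots,U_M$, with rows indexed by the vertices of the respective cliques. They have rank $d$, and their rows satisfy Definition 3.1 for every pair that is not bad. Since $1\le d<k$, genericity also ensures that the projector onto the orthogonal complement of the range of $U_i$ has no zero entry. Put $U=U_1\oplus\dots\oplus U_M$, and define
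$$\Psi:\mathcal P_H\to\mathcal S^N,\qquad\Psi(Z)=U^TZU .$$

Let $\mathcal B_0$ be the set of bad pairs. The diagonal blocks of $Z$ are unrestricted, so Definition 3.1 gives $\Psi(\mathcal P_H)\supseteq\mathcal L(\mathcal B_0)$. By (a), there is $Z_0\in\mathcal P_H$ with $\Psi(Z_0)=Z'$. By (3.1), $\Psi$ is transversal to $\mathcal M$ at $Z_0$. Hence $\Psi^{-1}(\mathcal M)$ is a manifold near $Z_0$, with tangent space $\Psi^{-1}(\mathcal T)$.

Let $e$ be an edge between different cliques $i$ and $j$. Then $\Psi(\mathcal P_{H-e})\supseteq\mathcal L(\mathcal B_0\cup\{\{i,j\}\})$. By (3.1), $\Psi^{-1}(\mathcal T)$ therefore contains a matrix with entry 1 at $e$. So this entry vanishes on at most a hypersurface of $\Psi^{-1}(\mathcal M)$ near $Z_0$. After a small move inside this manifold, which preserves transversality, we may assume that $Z_0$ is nonzero on all edges between cliques.

*Step 3: the certificate.* Let the columns of $W$ be an orthonormal basis of the orthogonal complement of the range of $U$. The projector $\Pi=WW^T$ is block diagonal, lies in $\mathcal P_H$, and is nonzero on all edges inside cliques. In the basis $[W,U]$, the form $\Pi+tZ$ has matrix
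$$\begin{pmatrix}I+tW^TZW&tW^TZU\\ tU^TZW&tU^TZU\end{pmatrix}.$$
The Schur complement of its first block is $t\,\Psi_t(Z)$, where
$$\Psi_t(Z)=U^TZU-t\,U^TZW(I+tW^TZW)^{-1}W^TZU .$$

This expression is smooth near $(t,Z)=(0,Z_0)$, and $\Psi_0=\Psi$. By the implicit function theorem, for small $t>0$ there are $Z_t\in\mathcal P_H$, tending to $Z_0$, such that $\Psi_t(Z_t)\in\mathcal M$ and $\Psi_t$ is transversal to $\mathcal M$ at $Z_t$. For small $t>0$, the matrix $\bar Z=\Pi+tZ_t$ is then positive semidefinite, has corank $N-r$, and is nonzero on every edge.

It remains to verify (2.1). Put
$$\tilde U=U-tW(I+tW^TZ_tW)^{-1}W^TZ_tU .$$
Then $\ker\bar Z=\tilde U\ker\Psi_t(Z_t)$, and the differential of $\Psi_t$ at $Z_t$ is $\dot Z\mapsto\tilde U^T\dot Z\tilde U$. A symmetric $Y$ with $\bar ZY=0$ can thus be written as $\tilde UY'\tilde U^T$, with $\Psi_t(Z_t)Y'=0$. In other words, $Y'$ is normal to $\mathcal M$. If also $Y\perp\mathcal P_H$, then $Y'$ is orthogonal to the image of the differential, and transversality gives $Y'=0$.

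Hence $\nu(H)\ge N-2\Delta=d(M-2s-2)$. □

### 3.2 Random patterns

A $d$-spanning pattern has at least $d^2$ elements. A random pattern needs hardly more.

**Lemma 3.3** *Fix $0<\varepsilon\le1/2$ and $p_0>0$. For $p\in[p_0,1]$, put $d=\lfloor(1-\varepsilon)\sqrt p\,k\rfloor$, and let $P_p$ contain each element of $[k]\times[k]$ independently with probability $p$. Then the probability that $P_p$ is $d$-spanning tends to 1 as $k\to\infty$, uniformly in $p$.*

**Proof** For large $k$ we have $1\le d<k$. Take vectors $u_a,v_b$ with algebraically independent coordinates, and identify $(a,b)$ with $u_av_b^T$. The dimension of the span of a pattern is then invariant under permutations of the rows and of the columns. So
$$h(x)=\Pr\big(e\in\mathrm{span}(P_x\setminus\{e\})\big)$$
does not depend on the element $e$. The event is increasing and nontrivial.

Differentiating with respect to each bit gives
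$$\frac{d}{dx}\,\mathbb E\dim\mathrm{span}\,P_x=k^2(1-h(x)).$$
It follows that $x(1-h(x))\le\int_0^1(1-h)\le d^2/k^2\le(1-\varepsilon)^2p$. Therefore
$$h((1-\varepsilon)p)\ge\varepsilon. \tag{3.2}$$

Now let $(1-\varepsilon)p\le x\le(1-\varepsilon/2)p$, so that $x(1-x)\ge\varepsilon p_0/4$. The inner product of the indicator of the event with the standardized bit $e'$ is $\sqrt{x(1-x)}\,I_{e'}(x)$. By Bessel's inequality, $\sum_{e'} I_{e'}(x)^2\le4/(\varepsilon p_0)$.

The event is invariant under the row and column permutations that fix $e$. Their orbits on the remaining elements have size at least $k-1$. Hence
$$\max_{e'}I_{e'}(x)^2\le\frac4{\varepsilon p_0(k-1)}.$$
By Proposition 2.4, the derivative of $\log(h/(1-h))$ tends to infinity uniformly on our interval, whose length is at least $\varepsilon p_0/2$. Together with (3.2), this shows that $h(p)\to1$ uniformly.

Finally, suppose that $P_p$ does not span. Then some $Y\ne0$ satisfies $u_a^TYv_b=0$ on $P_p$. Any $d$ of the $u_a$ are independent, so $Y^Tu_a\ne0$ for at least $k-d+1$ indices $a$. For each of them, $u_a^TYv_b\neq0$ for at least $k-d+1$ indices $b$. Thus at least $\varepsilon^2k^2$ elements lie outside the span of $P_p$. The expected number of elements outside the span is at most $k^2(1-h(p))$, so the probability of not spanning is at most $(1-h(p))/\varepsilon^2$. □

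### 3.3 Dense graphs

**Proposition 3.4** *For $0<\varepsilon\le1/20$ and $p_0>0$ there is $\delta>0$ such that every $\delta$-uniform graph with $p\ge p_0$ has $\nu(G)\ge(1-9\varepsilon)\sqrt{2m}$.*

**Proof** Fix $k$ so large that, for all $p\ge p_0$, the failure probability in Lemma 3.3 is at most $\varepsilon^2/2$ and $d\ge(1-2\varepsilon)\sqrt p\,k$. Put
$$L=\lceil\varepsilon^{-2}\rceil,\qquad c=\tfrac12\,p_0^{\binom k2}\Big(\frac{\varepsilon}{2L}\Big)^k .$$
We take $\delta$ small in terms of these constants, which also makes $n$ large.

The number of ordered $k$-cliques in a set $U$ is $\sum_{x\in U^k}\prod_{a<b}A_G(x_a,x_b)$. Replace the factors by $p$, one at a time. When all variables except $x_a,x_b$ are fixed, the other factors have the form $f(x_a)g(x_b)$. So by (2.2) each replacement changes the sum by at most $\delta n^k$. Consequently, every set of at least $\varepsilon n/(2L)$ vertices contains at least $cn^k$ ordered $k$-cliques.

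Take $L$ disjoint blocks of $\lfloor n/L\rfloor$ vertices. In each block choose $\lfloor(1-\varepsilon)n/(Lk)\rfloor$ ordered $k$-cliques in succession, each uniformly among those that avoid the previous ones. Do this independently in different blocks. At least $\varepsilon n/(2L)$ vertices of a block always remain unused. Hence the law $\varphi$ of any one chosen clique satisfies $\varphi(x)\le1/(cn^k)$ for all $x\in V^k$.

Two cliques from different blocks, with laws $\varphi$ and $\psi$, have a given pattern $P$ between them with probability
$$\sum_{x,y\in V^k}\varphi(x)\psi(y)\prod_{(a,b)\in P}A_G(x_a,y_b)\prod_{(a,b)\notin P}(1-A_G(x_a,y_b)).$$
Replace each $A_G(x_a,y_b)$ by $p$ in turn. By (2.2) again, each replacement changes the sum by at most $\delta/c^2$. So the pair is bad with probability at most
$$\varepsilon^2/2+2^{k^2}k^2\delta/c^2\le\varepsilon^2 .$$

Let $M\ge(1-2\varepsilon)n/k$ be the number of cliques. At most $M^2/(2L)$ pairs lie in a common block. Therefore some outcome has at most $\varepsilon^2M^2$ bad pairs. Proposition 2.1 and the Assembly Theorem give
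$$\nu(G)\ge d\big((1-4\varepsilon)M-2\big)\ge(1-5\varepsilon)(1-2\varepsilon)^2\sqrt p\,n .$$
Since $\sqrt p\,n=\sqrt{2m}$, the claim follows. □

### 3.4 Sparse graphs

A sparse uniform graph need not even contain a triangle. We obtain the cliques by contracting random walks.

**Proposition 3.5** *For $0<\varepsilon\le1/20$ there are $p_0,\delta>0$ such that every $\delta$-uniform graph with $p\le p_0$ has $\nu(G)\ge(1-13\varepsilon)\sqrt{2m}$.*

We work in $G[V']$, with the notation of Lemma 2.3. The letter $C$ denotes constants that depend only on $\varepsilon$ and may change from line to line. Put $d=\lceil4/\varepsilon^2\rceil$. An integer $k>d^2$ will be chosen large compared with these constants. The symbol $o(\cdot)$ refers to $p,\delta\to0$, with $\varepsilon$ and $k$ fixed, uniformly over the graphs. Define
$$\ell=\Big\lfloor\frac{(1+3\varepsilon)d}{k\sqrt p}\Big\rfloor,\qquad T=k\ell,\qquad\mu=pT^2,\qquad M=\Big\lfloor\frac{(1-4\varepsilon)n}{T}\Big\rfloor .$$

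Then $\mu\to(1+3\varepsilon)^2d^2$, so we may assume
$$d^2\le(1-4\varepsilon)\mu,\qquad\mu\le2d^2. \tag{3.3}$$
Each of $\theta$, $pT$, $T^2/n=\mu/D$, $1/M$ and $\log(1/p)/\ell$ is $o(1)$.

For $S\subseteq V'$, let $f_S=A\mathbf 1_S$ count the neighbors in $S$. A *bundle* is a family of $k$ disjoint connected subsets of $V'$, its *branches*, such that

- Each branch has between $(1-\varepsilon)\ell$ and $\ell$ vertices.
- Their union $S$ satisfies $\ \sigma(S):=\sum_{x\in V'}f_S(x)(f_S(x)-1)\le DT/k$.

Two disjoint bundles are *linked* if there are $d^2$ edges between them, no two of which meet the same branch. Set aside a reserve $V_0\subseteq V'$ of $\lceil2\varepsilon n\rceil$ vertices.

**Lemma 3.6** *Let $k$ be large enough in terms of $\varepsilon$, and then let $p$ and $\delta$ be small enough. Given fewer than $M$ disjoint bundles in $V'\setminus V_0$, there is a further bundle in $V'\setminus V_0$, disjoint from them, that is linked to all but at most $\varepsilon^2M$ of them.*

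**Proof** At least $\varepsilon n$ vertices of $V'\setminus V_0$ are unused. In the core of this set run $k$ independent stationary walks, each with $\ell$ positions. Their vertex sets are connected, and will be the branches. Let $S$ be their union, and extend $\pi$ by zero to $V'$.

*Step 1: the walks form a bundle with probability $1-o(1)$.* The probability that two different walks meet is at most $CT^2/n=o(1)$. By (2.3), two positions of one walk at distance $\tau$ carry the same vertex with probability at most $C/n+\theta^\tau$. The expected number of repetitions is thus at most $CT^2/n+2\theta T=o(\ell)$. By Markov's inequality, the branches are disjoint and of the required size with probability $1-o(1)$.

Next,
$$\sigma(S)=\sum_{x,y\in S,\ x\ne y}A^2(x,y),$$
which is at most the corresponding sum over ordered pairs of distinct positions. The row sums of $A^2$ are at most $4D^2$, so
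$$\sum_{x,y}\pi(x)\pi(y)A^2(x,y)\le CpD .$$
This bounds the expected contribution of two positions on different walks.

For two positions of one walk we must add the second term of (2.3). Writing $A^2=(pJ+R)A$, we get
$$\|A^2e_x\|\le2pD\sqrt n+\eta D\sqrt{2D}=o(D^{3/2}).$$
The rows of $\Gamma^\tau$ have norm at most $C\theta^{\tau-1}/\sqrt D$. Applying the Cauchy–Schwarz inequality in each row, and using $\pi\le C/n$, bounds the additional term by $\theta^{\tau-1}o(D)$. Summing over all pairs of positions,
$$\mathbb E\,\sigma(S)\le CT^2pD+T\cdot o(D)=o(DT).$$
Markov's inequality completes this step.

*Step 2: most earlier bundles are typical.* Let $S_j$ be the union of the $j$th earlier bundle. Call this bundle *typical* if $|\pi^TR\mathbf 1_{S_j}|\le\varepsilon pT$. As the $S_j$ are disjoint,
$$\sum_j|\pi^TR\mathbf 1_{S_j}|\le\sqrt n\,\|R\|\,\|\pi\|\le C\eta D .$$
Hence at most $C\eta n/T=o(M)$ bundles are not typical.

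*Step 3: linking to a typical bundle.* Fix a typical bundle, put $f=f_{S_j}$, and write $\pi(f)$ for the mean of $f$ under $\pi$. We have $\pi(f)=p|S_j|+\pi^TR\mathbf 1_{S_j}$ and $\pi(f^2-f)\le C\sigma(S_j)/n$. Therefore
$$(1-2\varepsilon)pT\le\pi(f)\le2pT,\qquad\pi(f^2-f)\le CpT/k. \tag{3.4}$$

A *contact* is a position of one of the new walks, together with a neighbor in $S_j$ of the vertex at that position. Let $\xi_a$ be the number of contacts of walk $a$, and let $\xi=\sum_a\xi_a$. By (3.4),
$$(1-2\varepsilon)\mu\le\mathbb E\xi\le2\mu .$$
By (2.3), $\mathbb E f(x_s)f(x_{s+\tau})\le\pi(f)^2+\theta^\tau\pi(f^2)$. Using (3.3) and (3.4), we obtain
$$\sum_a\mathbb E\,\xi_a(\xi_a-1)\le T\pi(f^2-f)+\frac{T^2}{k}\pi(f)^2+4\theta T\pi(f^2)\le\frac Ck+o(1). \tag{3.5}$$

For a branch $B$ of the earlier bundle we have $\pi(f_B)\le Cp\ell$. So the expected number of pairs of contacts that come from different walks and end in the same branch is at most
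$$k\,(CTp\ell)^2\le C/k .$$
Together with (3.5), this shows that with probability at least $1-C/k-o(1)$ no two contacts share a branch on either side.

By independence of the walks and (3.5), $\mathrm{Var}\,\xi\le2\mu+C/k+o(1)\le3\mu$. Chebyshev's inequality and (3.3) give
$$\Pr(\xi<d^2)\le\frac{3\mu}{(2\varepsilon\mu)^2}\le\frac{\varepsilon^2}{16}.$$

Choose $k$ so that the two failure probabilities add up to at most $\varepsilon^2/5$ for small $p,\delta$. The expected number of earlier bundles that are not typical, or for which a failure occurs, is then at most $\varepsilon^2M/4$. With probability at least $3/4$ this number is at most $\varepsilon^2M$. By Step 1, some such outcome is a bundle. □

**Proof of Proposition 3.5** Applying the lemma repeatedly gives $M$ disjoint bundles, with at most $\varepsilon^2M^2$ pairs that are not linked. We use the reserve to make the branches within a bundle adjacent.

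Let $\Lambda=\log_2(1/p)+C$ be the bound on paths in Lemma 2.3. Repeat the following operation as long as possible. Take two branches of one bundle that have not yet been joined, and a path of at most $\Lambda$ unused vertices of $V_0$ that has a neighbor in each of the two original branches. Join the branches by assigning the path to one of them.

This uses at most $Mk^2\Lambda\le nk\Lambda/\ell=o(n)$ vertices. So at the end the unused part of $V_0$ still has a core $U^\circ$. Every pair that remains unjoined includes a branch with no neighbor in $U^\circ$.

Let $F$ be the set of vertices of $V'$ with no neighbor in $U^\circ$. Then
$$0=e(F,U^\circ)\ge p|F||U^\circ|-\eta D\sqrt{|F||U^\circ|},$$
and hence $|F|\le\eta^2n^2/|U^\circ|=o(n)$. Thus $F$ contains only $o(n/\ell)=o(M)$ of the original branches. Discard the $o(M)$ bundles with an unjoined pair.

Contract each remaining branch together with the paths assigned to it. We obtain a minor of $G$ whose vertices are partitioned into $(1-o(1))M$ cliques of size $k$. The pattern between two linked bundles contains a matching of size $d^2$, so it is $d$-spanning. Proposition 2.1 and the Assembly Theorem give
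$$\nu(G)\ge(1-5\varepsilon)dM\ge(1-5\varepsilon)^2\,\frac{dn}{T}\ge\frac{(1-5\varepsilon)^2}{1+3\varepsilon}\sqrt p\,n\ge(1-13\varepsilon)\sqrt{2m}.\qquad\square$$

### 3.5 The dimension of a uniform graph

**Theorem 3.7 (Uniform Graphs)** *For every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-uniform graph with $m\ge1$ edges satisfies*
$$(1-\varepsilon)\sqrt{2m}\ \le\ \nu(G)-1\ \le\ \mathrm{ed}(G)\ <\ \sqrt{2m}.$$

**Proof** Let $\varepsilon'=\min(\varepsilon/14,\,1/20)$. Take $p_0$ from Proposition 3.5 for $\varepsilon'$, and apply Proposition 3.4 with the same $\varepsilon'$ and $p_0$. For small $\delta$ we get $\nu(G)\ge(1-13\varepsilon')\sqrt{2m}$ at every density. By Lemma 2.3 (3), $m\to\infty$ as $\delta\to0$, so we may assume $\varepsilon'\sqrt{2m}\ge1$. Proposition 2.2 gives the remaining inequalities. □

**Remark 3.8** Regularity and high connectivity cannot replace uniformity. In a realization of $K_{s,s}$, one side lies in an affine subspace of dimension $s-1$. Each vertex of the other side can be rotated about this subspace into one common additional direction. Hence $\mathrm{ed}(K_{s,s})\le s=\sqrt m$.

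## 4 Consequences in semidefinite combinatorics

### 4.1 Random graphs and expanders

**Corollary 4.1** *Both $\mathrm{ed}(G)$ and $\nu(G)$ equal $(1+o(1))\sqrt{2m}$ in the following cases.*

*(1) $G=G(n,q)$ with $nq\to\infty$, with probability tending to 1. Here $\sqrt{2m}=(1+o(1))n\sqrt q$.*

*(2) $G$ runs through a sequence of $D$-regular graphs in which all adjacency eigenvalues but one have absolute value $o(D)$.*

**Proof** (1) For fixed $S,T$, the number $e(S,T)$ is a sum of independent variables with values in $[0,2]$. Its mean is at most $qn^2$, and is within $qn$ of $q|S||T|$. For fixed $\gamma\in(0,1)$, Chernoff's bound shows that it deviates from its mean by $\gamma qn^2$ with probability at most $2\exp(-c\gamma^2qn^2)$, for an absolute constant $c>0$. This is $o(4^{-n})$, so we can take a union bound over all $S,T$. The case $S=T=V$ gives $p=(1+o(1))q$. Thus, for each fixed $\delta$, the graph is $\delta$-uniform with probability tending to 1.

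(2) Here $\|A_G-pJ\|=o(D)$, which implies $o(1)$-uniformity. □

Part (2) gives explicit examples, such as the Paley graphs and nonbipartite Ramanujan graphs of growing degree. We do not determine the constant for random regular graphs of a fixed degree.

### 4.2 Minimum rank and partitions of the complete graph

**Corollary 4.2** *Fix $q\in(0,1)$. With probability tending to 1, $G(n,q)$ is the exact off-diagonal support of a positive semidefinite matrix of rank at most $(1-\sqrt q+o(1))n$. For $q=\frac12$ and large $n$, this is less than $0.293\,n$.*

**Proof** Take a certificate of corank $\nu(G)$. □

**Corollary 4.3** *Fix $s\ge2$. The maximum of $\nu(G_1)+\dots+\nu(G_s)$, over all partitions of the edges of $K_n$ into $s$ spanning subgraphs, is $(\sqrt s+o(1))n$. The same holds for $\mathrm{ed}$.*

**Proof** If $G_i$ has $m_i$ edges, then by Proposition 2.2 and the Cauchy–Schwarz inequality either sum is at most $\sum_i(\sqrt{2m_i}+1)\le\sqrt s\,n+s$. For the lower bound, color the edges uniformly at random and apply Corollary 4.1 to each color. □

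## 5 Literature

**For Section 1** Inequality (1.1) is due to Barvinok [3], and its place in the geometry of cone programs is described by Pataki [19]. Belk and Connelly [4] characterized the graphs with $\mathrm{ed}(G)\le3$. Laurent and Varvitsiotis [15] studied the closely related Gram dimension. The order of the largest clique minor of a random graph was determined by Bollobás, Catlin and Erdős [5], and for sparse graphs by Fountoulakis, Kühn and Osthus [9]. When $nq\to\infty$ and $q$ is bounded away from 1, it falls short of (1.1) by a factor of order $\sqrt{\log nq}$.

**For Section 2** The parameter $\nu$ was introduced in [6]. The relation between the Strong Arnold Property and nondegeneracy is explained in [16]. The argument for Proposition 2.2 comes from Connelly's theory of stresses [7] and from [8]; see also Oba and Tanigawa [18]. The passage from discrepancy to eigenvalues by Grothendieck's inequality follows Alon et al. [1].

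**For Section 3** Step 1 of the Assembly Theorem is a simple version of the orthogonal representations of Lovász, Saks and Schrijver [17]. These also underlie van der Holst's theorem [11] that $\nu$ is at least the vertex connectivity. Lemma 3.3 says that a generic product code achieves capacity on the erasure channel. Its proof is the method of Kudekar et al. [13], with the weaker symmetry requirement used in [14]. Krivelevich and Nenadov [12] used random walks to construct clique minors in expanders. What is added here is the use of cliques that each carry $d$ dimensions, and the resulting sharp constant.

**For Section 4** The closest earlier work known to us is that of Hall, Hogben, Martin and Shader [10]. For fixed $q$, they placed the expectation of $\nu(G(n,q))/n$ asymptotically between $q$ and $\sqrt q$. Corollary 4.1 closes this gap. They also placed the average minimum rank of a graph of order $n$ between $0.146\,n$ and $(\frac12+o(1))n$. Corollary 4.2 improves the upper bound, but does not determine that constant. For $s=2$, Barrett, Fallat, Hall and Hogben [2] showed that the constant for $\nu$ in Corollary 4.3 lies between $4/3$ and $\sqrt2$.

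## A Proof of Proposition 2.2

Let $Z$ be a certificate of corank $\nu=\nu(G)$. Let $u_v\in\mathbb R^\nu$ be the rows of a matrix whose columns form a basis of $\ker Z$, and put $V_1=\{v:u_v\ne0\}$. Choose $c$ such that $h_v:=\langle c,u_v\rangle\neq0$ on $V_1$. The points $x_v=u_v/h_v$, $v\in V_1$, have affine dimension $\nu-1$. Place the other vertices anywhere, and give the edges the resulting lengths.

Define $\Omega_{vw}=h_vZ_{vw}h_w$ on $V_1\times V_1$. Then $\Omega\succeq0$, $\Omega\mathbf 1=0$, and $\sum_w\Omega_{vw}x_w=0$. For any other realization $(y_v)$ of the lengths,
$$\sum_{v,w}\Omega_{vw}\langle y_v,y_w\rangle=-\tfrac12\sum_{v,w}\Omega_{vw}\|y_v-y_w\|^2=0,$$
because the middle expression depends only on the edge lengths and vanishes for $x$. Hence $\sum_w\Omega_{vw}y_w=0$.

Put $K_{vw}=\|y_v-y_w\|^2-\|x_v-x_w\|^2$ and $g_v=\|y_v\|^2-\|x_v\|^2$. Expanding the squares gives $\Omega K=(\Omega g)\mathbf 1^T$. Since $K$ vanishes on the diagonal and on edges, the diagonal of $\Omega K$ is zero. So $\Omega g=0$, and $\Omega K=0$.

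Extend the matrix $(h_vK_{vw}h_w)$ by zeros to a matrix $Y\in\mathcal P_G^\perp$. Then $YZY=0$, and since $Z\succeq0$, also $ZY=0$. By (2.1), $K=0$. Thus on $V_1$ every realization is congruent to $x$, and $\mathrm{ed}(G)\ge\nu-1$. □

## B Proof of Lemma 2.3

**Proof of (1)** We use Grothendieck's factorization theorem (see [20]): every real $n\times n$ matrix $B$ can be written as $\mathrm{Diag}(\alpha)\,B'\,\mathrm{Diag}(\beta)$, where $\alpha,\beta$ are nonnegative unit vectors and
$$\|B'\|\le2\max\{x^TBy:\ x,y\in\{\pm1\}^n\}.$$
For $B=A_G-pJ$, uniformity gives $\|B'\|\le8\delta pn^2$.

Delete the at most $2\sqrt\delta\,n$ vertices at which $\alpha_v^2$ or $\beta_v^2$ exceeds $1/(\sqrt\delta\,n)$. The remaining principal submatrix of $B$ has norm at most $8\sqrt\delta\,D$.

Delete also the set $S$ of vertices of degree more than $2D$. It satisfies $D|S|\le e(S,V)-p|S|n\le\delta Dn$, so $|S|\le\delta n$. In total at most $\eta n$ vertices are deleted.

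**Proof of (2)** Successively delete from $U$ any vertex with fewer than $p|U|/4$ neighbors in the current set. Suppose that at some point the deleted set $S$ has $\lceil|U|/4\rceil$ elements. Then $|U\setminus S|\ge|U|/2$, and
$$p|S||U|/4>e(S,U\setminus S)\ge p|S||U|/2-\eta Dn .$$
This is impossible when $\eta\le\varepsilon^2/16$. So the process stops at a set $U^\circ$ of at least $\varepsilon n/2$ vertices, whose induced degrees lie in $[\varepsilon D/4,\,2D]$. In particular,
$$\frac{\varepsilon}{8n}\le\pi(x)\le\frac{16}{\varepsilon^2n}\qquad(x\in U^\circ).$$

Let $\hat A$ be the normalized adjacency matrix of $G[U^\circ]$, with entries $A(x,y)/\sqrt{\deg x\,\deg y}$. It differs from a matrix of rank one by a matrix of norm at most $\eta D/(\varepsilon D/4)=\theta$. So at most one of its eigenvalues exceeds $\theta$ in absolute value. That eigenvalue is 1, with unit eigenvector $\phi=\sqrt\pi$.

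Put $\Gamma=\hat A(I-\phi\phi^T)$. Then $\|\Gamma\|\le\theta$ and $\hat A^\tau=\phi\phi^T+\Gamma^\tau$, which gives (2.3). The rows of $\hat A$, and hence those of $\Gamma$, have squared norm at most $4/(\varepsilon D)$.

For $\tau\ge2$ it follows that
$$\hat A^\tau(x,y)\ge\frac{\varepsilon}{8n}-\frac{4}{\varepsilon D}\,2^{2-\tau}.$$
The right-hand side is positive once $2^{\tau-2}>32/(\varepsilon^2p)$. This proves the bound on paths.

**Proof of (3)** By (2), $G[V']$ has an edge. So $R$ has entries $-p$ and $1-p$, and $\eta D\ge\|R\|\ge1/2$. □
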